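\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\PRD}{\operatorname{PRD}_{1:T}}
\newcommand{\nn}[1]{\lvert\kern-0.25ex\lvert\kern-0.25ex\lvert #1\rvert\kern-0.25ex\rvert\kern-0.25ex\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Newton Step Counts\\ in Sequential Machine Unlearning}
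\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential machine unlearning updates a fitted model after each deletion so that its releases are hard to tell apart from those of retraining. Shang, Zou, Zhu and Maleki recently proved that, when the dimension and the number of deletions are proportional to the sample size, 1/2/2/3 Newton--CG updates per deletion suffice for pointwise partial, pathwise partial, pointwise perfect and pathwise perfect certification, with vanishing population-risk degradation. We give one short proof of all four results, with the same assumptions, data class, tolerances and noise levels. The proof measures errors in the $\ell_4$ seminorm that governs the Taylor remainder of the gradient. In this seminorm every deletion starts within $\tO(n^{-1/4})$ of its target, so ordinary quadratic convergence applies from the first update. The step counts are then read off the sequence $n^{-1/2},n^{-1},n^{-2}$.
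\end{abstract}

\section{Introduction}

A model owner who is asked to forget a training observation would like to avoid fitting the model again. Certified unlearning does this by approximating the new fit and hiding the approximation error with noise \citep{guo2019,sekhari2021}. When requests arrive one after another, each update inherits the error of the previous one. If only published models may be stored, it inherits the previous noise too \citep{neel2021}.

\citet{shang2026} analyze this problem for generalized linear models with $p\asymp n$ parameters and up to a constant fraction of the sample deleted. Their main results, Theorems~3.1--3.4 of that paper, show that one, two, two and three Newton--CG updates suffice in four certification settings. The difficulty is that a deletion moves the minimizer by a Euclidean distance of order one, and the noise can be just as long. The usual quadratic bound for Newton's method then says nothing about the first update. Their proof handles that update with resolvent identities, directional Hessian bounds and two refined recursions, and then treats the four settings in turn.

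We ask: \textbf{is there a way to measure distance in which the starting point is already close?} There is. The objective is a sum of functions of single linear forms, so the Taylor remainder of its gradient is bounded by a squared $\ell_4$ seminorm of the displacement. A unit vector spread evenly over $n$ coordinates has $\ell_4$ norm $n^{-1/4}$. This leads to the following argument.
\begin{itemize}
\item \textbf{One bound on the starting point.} The deletion shift, the inherited error and the publication noise each have seminorm $\tO(n^{-1/4})$. They combine by the triangle inequality.
\item \textbf{One recursion.} From seminorm distance $a$, a Newton--CG update either passes the stopping test or leaves a gradient of size $\tO(a^2)$. The first update is treated like all the others.
\item \textbf{One criterion for all four settings.} Consequently $J$ updates suffice once the tolerance reaches an explicit threshold $\rho_J=\tO(n^{-2^J/4})$. Each setting reduces to comparing its tolerance with $\rho_1$, $\rho_2$ or $\rho_3$.
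\end{itemize}
This argument occupies Appendices~\ref{app:taylor}--\ref{app:count}. It replaces Lemmas~B.3--B.5 of \citet{shang2026} and the four tracking arguments in their Appendix~C.1. It never compares two inverse Hessians and uses no condition number. To keep the paper self-contained, we also prove the supporting facts on the data class, Gaussian certification, population risk and the fallback procedure. Those four proofs condense the ones in \citet{shang2026}, and we claim no novelty for them. Their separate results on sharpness (their Theorem~3.5) and on arithmetic cost are neither used nor reproved here.

Besides \citet{shang2026}, the closest works are \citet{zou2025} and \citet{pandey2025}, who treat one batch of deletions in the same regime. Our bound on the deletion shift is a variant of the leave-one-out argument of \citet[Proposition~3.1]{elkaroui2013}: guess the new fit, evaluate the gradient there, and apply strong convexity. The $\ell_4$ norms of Gaussian vectors already appear in the analysis of approximate leave-one-out by \citet{rad2020}. Analyzing inexact Newton updates through their residuals is classical \citep{dembo1982}. Our contribution is to run the whole sequential analysis in one seminorm. In related work, \citet{kuang2026} certify sequences of Newton releases in fixed dimension, and \citet{rubinstein2025} bound the error of one Newton step under local assumptions.

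\section{Framework and Preliminaries}

The setting and the algorithm are those of \citet{shang2026}. Unmarked norms are Euclidean or operator norms. Dots denote derivatives of the loss in its second argument, and $\tO$ hides deterministic fixed powers of $\log n$.

\subsection{Sequential unlearning framework}

The observations in $\cD=\{(x_i,y_i)\}_{i=1}^n$ are deleted in the order $1,2,\dots,T$. After $k$ deletions, the objective and the exact fit are
\[
F_k(\beta)=\sum_{i>k}\ell(y_i,x_i^\top\beta)+\lambda r(\beta),
\qquad b_k=\operatorname*{argmin}_{\beta\in\RR^p}F_k(\beta).
\]
Write $g_k=\nabla F_k$ and $H_k=\nabla^2F_k$. Let $X$ be the design matrix and $X_k$ its rows with $i>k$. The assumptions below give $H_k\succeq\mu I$ for a fixed $\mu>0$. Thus $b_k$ exists and is unique, and
\begin{equation}\label{eq:sc}
\mu\|u-v\|\le\|g_k(u)-g_k(v)\|\qquad\text{for all }u,v\in\RR^p.
\end{equation}

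Round $k$ computes a \emph{center} $\tb_k$ and publishes $Y_k=\tb_k+Z_k$, with fresh noise $Z_k\sim N(0,\sigma^2I_p)$. We set $Y_0=\tb_0=b_0$ and $Z_0=0$. The computation starts from $\tb_{k-1}$ in \emph{partial} unlearning and from $Y_{k-1}$ in \emph{perfect} unlearning.

\begin{definition}[Certification]
Two laws $P,Q$ are $(\epsilon,\delta)$-indistinguishable if $P(A)\le e^\epsilon Q(A)+\delta$ and $Q(A)\le e^\epsilon P(A)+\delta$ for all measurable $A$. Fix $\cD$ and let $Q_k=N(b_k,\sigma^2I_p)$. The releases are \emph{pointwise certified} if the law of each $Y_k$ is $(\epsilon,\delta)$-indistinguishable from $Q_k$. They are \emph{pathwise certified} if the law of $(Y_1,\dots,Y_T)$ is $(\epsilon,\delta)$-indistinguishable from $Q_1\otimes\dots\otimes Q_T$.
\end{definition}

\begin{definition}[Population-risk degradation]
With $R(\beta)=\EE\,\ell(y,x^\top\beta)$ for a fresh observation $(x,y)$, set $\PRD=\max_{1\le k\le T}[R(Y_k)-R(b_k)]_+$.
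\end{definition}

\subsection{Newton--CG unlearning}

Fix a tolerance $\tau>0$ and a budget $J\ge1$. A \emph{Newton--CG update} in round $k$ replaces $u$ by $u^+=u-\Delta$, where conjugate gradient is run until
\begin{equation}\label{eq:cg}
\|g_k(u)-H_k(u)\Delta\|\le\mu\tau/8.
\end{equation}
In exact arithmetic this takes at most $p$ iterations \citep{hestenes1952}. After each update the algorithm tests the \emph{gate} $\|g_k(u)\|\le\mu\tau$, and the first iterate to pass becomes $\tb_k$. If all $J$ updates fail, a fallback called \emph{recovery} runs gradient descent until the gate passes. Recovery always terminates (Appendix~\ref{app:recovery}). Hence, by \eqref{eq:sc},
\begin{equation}\label{eq:center}
\|\tb_k-b_k\|\le\tau\qquad\text{for every dataset and every release history.}
\end{equation}
The main task is to show that the gate passes without recovery.

\section{Main theoretical contributions}

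Table~\ref{tab:main} lists the four calibrations of \citet{shang2026}. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$ are fixed.

\begin{table}[ht]
\centering
\caption{Budgets, tolerances, noise levels and risk bounds in the four settings.}\label{tab:main}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcccc}
\toprule
Unlearning & Certification & $J$ & $\tau$ & $\sigma$ & $\PRD$\\
\midrule
Partial & Pointwise & $1$ & $\tau_n^{(1)}$ & $2\tau\sqrt{2\log(1/\delta)}/\epsilon$ & $\tO(n^{-1})$\\
Partial & Pathwise & $2$ & $\tau_n^{(2)}$ & $2\tau\sqrt{2T\log(1/\delta)}/\epsilon$ & $\tO(\sqrt T\,n^{-3/2})$\\
Perfect & Pointwise & $2$ & $\tau_n^{(2)}$ & $2\tau\sqrt{2\log(2/\delta)}/\epsilon$ & $\tO(n^{-3/2})$\\
Perfect & Pathwise & $3$ & $1/n$ & $2\tau\sqrt{2T\log(1/\delta)}/\epsilon$ & $\tO(\sqrt T\,n^{-3/2})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Assumptions}

Fix $\lambda>0$ and $c'\in(0,1)$. Let $p/n\to\gamma\in(0,1)$ and $1\le T\le K=\lfloor c'n\rfloor$. The positive constants $C_\Sigma,C,s,\nu$ below do not depend on $n$, and $\mu=\lambda\nu$.
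\begin{itemize}
\item \textbf{A1 (Design).} The pairs $(x_i,y_i)$ are i.i.d., with $x_i\sim N(0,\Sigma/p)$ and $\|\Sigma\|\le C_\Sigma$.
\item \textbf{A2 (Responses).} We have $\EE|y_i|^{2s}=O(1)$, and $\PP(|y_i|>C_y)\le q_y=o(1/n)$ for some $C_y=\tO(1)$.
\item \textbf{A3 (Loss).} The loss is measurable and nonnegative, and each $\ell(y,\cdot)$ is convex and $C^3$. At $(y,z)$, each of $\ell$, $|\dot\ell|$ and $|\dddot\ell|$ is at most $C(1+|y|^s+|z|^s)$.
\item \textbf{A4 (Penalty).} The penalty $r(\beta)=\sum_jr_j(\beta_j)$ is $C^2$ and $\nu$-strongly convex, with $r(0)=0$ and $\nabla r(0)=0$. Each $r_j''$ is $C_{rr}$-Lipschitz, where $C_{rr}=\tO(1)$.
\end{itemize}
For a separable penalty, the last condition is equivalent to $\nabla^2r$ being $C_{rr}$-Lipschitz in Frobenius norm. \citet{shang2026} also bound $\Sigma$ from below and $\nabla^2r$ from above. Our proofs use neither bound.

Fix $d>0$. Appendix~\ref{app:data} recalls their data class $\cG_n$ and shows that $\PP(\cD\notin\cG_n)\le nq_y+n^{-d}=o(1)$. It also defines explicit quantities $c_n=\tO(n^{-1/2})$ and $\Lambda=\tO(1)$. Their tolerances are
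\begin{equation}\label{eq:tol}
\tau_n^{(1)}=4\kappa_nc_n+n^{-1/2},\qquad
\tau_n^{(2)}=(1+16L_H/\mu)(c_n+n^{-1/2})^2,
\end{equation}
for particular polylogarithmic sequences $\kappa_n\ge1$ and $L_H\ge\mu\Lambda$. We allow any such sequences. Below, the meaning of ``large $n$'' and all implied constants are uniform in $\cD\in\cG_n$ and $k\le T\le K$. We write $\pi_n=3ne^{-(\log n)^2/2}$, which is eventually smaller than every fixed power of $1/n$.

\subsection{Partial unlearning}

\begin{theorem}[{\citealp[Theorems 3.1 and 3.2]{shang2026}}]\label{thm:partial}
Assume A1--A4 and use either partial row of Table~\ref{tab:main}. For large $n$ and every $\cD\in\cG_n$:
\begin{enumerate}
\item Every round passes the gate within $J$ Newton--CG updates, so $\max_{k\le T}\|\tb_k-b_k\|\le\tau$ without recovery.
\item The releases have the $(\epsilon,\delta)$ certification named in the row.
\item The risk bound of the row holds with probability at least $1-\pi_n$ over the noise.
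\end{enumerate}
\end{theorem}

\subsection{Perfect unlearning}

\begin{theorem}[{\citealp[Theorems 3.3 and 3.4]{shang2026}}]\label{thm:perfect}
Assume A1--A4 and use either perfect row of Table~\ref{tab:main}. For large $n$ and every $\cD\in\cG_n$, the releases have the $(\epsilon,\delta)$ certification named in the row. Moreover, with probability at least $1-\pi_n$ over the noise, both of the following hold:
\begin{enumerate}
\item Every round passes the gate within $J$ Newton--CG updates, so $\max_{k\le T}\|\tb_k-b_k\|\le\tau$ without recovery.
\item $\PRD$ obeys the bound of the row.
\end{enumerate}
\end{theorem}

The original pathwise bound is written as $\tO(n^{-3/2}+\sqrt T\,n^{-3/2}+Tn^{-2})$. This is the same rate, because $1\le T\le n$.

\subsection{A common criterion for the number of Newton steps}

Set $\rho_0=\sqrt{c_n/\Lambda}$ and $\rho_{j+1}=2\Lambda\rho_j^2$. Then
\begin{equation}\label{eq:rho}
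\rho_1=2c_n\le\tau_n^{(1)},\qquad
\rho_2=8\Lambda c_n^2\le\tau_n^{(2)},\qquad
\rho_3=128\Lambda^3c_n^4\le1/n,
\end{equation}
where the last inequality holds for large $n$ because $\rho_3=\tO(n^{-2})$. All four step counts therefore follow from the next statement.

\begin{proposition}[Step count]\label{prop:count}
Assume A1--A4, and let $\rho_J\le\tau=O(n^{-1/4})$. For large $n$ and every $\cD\in\cG_n$, every round of partial unlearning passes the gate within $J$ updates. If also $\sigma=O(n^{-1/2})$, the same holds for perfect unlearning with probability at least $1-Te^{-\sqrt n/2}$.
\end{proposition}

We prove the proposition in Appendix~\ref{app:tracking} and the two theorems in Appendix~\ref{app:cert}.

\begin{remark}
The same proof covers other calibrations of pathwise perfect unlearning. With $J=3$ one may take $\tau=\rho_3$, which lowers the risk bound to $\tO(\sqrt T\,n^{-5/2})$. With $\tau=\rho_2$, two updates suffice whenever $T\le1/(n\rho_2^2)$, since then $\sigma=O(n^{-1/2})$. This horizon is within a polylogarithmic factor of $n$. There is no conflict with the sharpness theorem of \citet{shang2026}, which in this setting takes $\tau=1/n$ and $T\asymp n$.
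\end{remark}

\section{Concluding Remark}

The deletion shift and the publication noise can be long vectors, but both are spread out over the coordinates and the retained predictors. The Taylor remainder depends only on their $\ell_4$ size, and in that sense all four settings start equally close to the target. The counts 1/2/2/3 then reflect how many squarings take $n^{-1/4}$ below each tolerance. For adaptive deletion requests, the missing ingredient is a substitute for Lemma~\ref{lem:data}, which relies on the independence of each deleted observation from the retained ones.

\appendix

\section{Tools for tracking exact retraining}\label{app:tracking}

We take $n$ large throughout and use two textbook facts. First, the unit sphere of $\RR^m$ has a $1/4$-net of size at most $9^m$, and $\|X\|\le2\max u^\top Xv$ over such nets in $\RR^n$ and $\RR^p$ \citep[Sections~4.2 and~4.4]{vershynin2018}. Second, if $f$ is $1$-Lipschitz and $Z\sim N(0,\sigma^2I_p)$, then \citep[Theorem~5.6]{blm2013}
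\begin{equation}\label{eq:conc}
\PP\{f(Z)>\EE f(Z)+\sigma a\}\le e^{-a^2/2}\qquad(a>0).
\end{equation}

\subsection{The data class}\label{app:data}

We keep the explicit constants of \citet{shang2026} so that the theorems apply to exactly their class and tolerances. Let $\psi(a)=C(1+C_y^s+a^s)$ and $\xi(m)=\sqrt{2C_\Sigma\log(8mn^d)/p}$. Define
\begin{align*}
B^2&=2n\psi(0)/\mu, & M^2&=8C_\Sigma\{(n+p)\log9+\log(8n^d)\}/p,\\
t&=B\,\xi(n(K+1)), & h&=\max\{1,M\}\,\xi(K(n+p))/\mu,\\
P_0&=t+M^2\psi(t)/\mu, & S&=\psi(P_0),\\
\Lambda&=(M^3S+\lambda C_{rr})/\mu, & c_n&=2MS^2h(M^2S+\lambda C_{rr})/\mu^2.
\end{align*}
Their $L_H$ is $\mu\Lambda$ with $S$ replaced by a larger value of $\psi$, which is why $L_H\ge\mu\Lambda$ in \eqref{eq:tol}. Note that $M\asymp1$, $h\asymp\sqrt{(\log n)/n}$ and $P_0\ge t\to\infty$, while $B/\sqrt p$, $S$ and $\Lambda$ are $\tO(1)$. Since $\rho_0^2=c_n/\Lambda\asymp S^2h$ and $S\ge C$,
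\begin{equation}\label{eq:rho0}
\rho_0=\tO(n^{-1/4})\qquad\text{and}\qquad n^{1/4}\rho_0\to\infty.
\end{equation}

Let $b_k^{(-i)}$ be the fit on the observations $\{k+1,\dots,n\}\setminus\{i\}$, and put $w_k=H_k(b_k)^{-1}x_k$. The class $\cG_n$ consists of the datasets satisfying:
\begin{itemize}
\item[(G1)] $\max_i|y_i|\le C_y$ and $\|X\|\le M$;
\item[(G2)] $|x_i^\top b_k^{(-i)}|\le t$ for $1\le i\le n$ and $0\le k\le K$;
\item[(G3)] $\|w_k\|_\infty\le h$ and $\|X_kw_k\|_\infty\le h$ for $1\le k\le K$.
\end{itemize}

\begin{lemma}[Data bounds]\label{lem:data}
We have $\PP(\cD\notin\cG_n)\le nq_y+n^{-d}$. On $\cG_n$, $\|b_k\|\le B$ and $\|Xb_k\|_\infty\le P_0$ for $0\le k\le K$.
\end{lemma}

\begin{proof}
For unit vectors $u,v$, the variable $u^\top Xv$ is centered Gaussian with variance at most $C_\Sigma/p$. The net bound gives $\PP(\|X\|>M)\le2\cdot9^{n+p}e^{-pM^2/(8C_\Sigma)}=n^{-d}/4$. So (G1) fails with probability at most $nq_y+n^{-d}/4$. On (G1), comparing objective values with the origin gives $\mu\|b\|^2/2\le n\psi(0)$ for the fit $b$ on any subsample. That is, $\|b\|\le B$.

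If a random vector $a$ is independent of $x_i$ and $A>0$ is deterministic, then conditioning on $a$ gives
\[
\PP\{|x_i^\top a|>A\,\xi(m),\ \|a\|\le A\}\le n^{-d}/(4m).
\]
For (G2), apply this to the $m=n(K+1)$ vectors $b_k^{(-i)}$, with $A=B$. For (G3), apply it to the rows of $H_k(b_k)^{-1}$ and $X_kH_k(b_k)^{-1}$, which are independent of $x_k$, with $A=\max\{1,M\}/\mu$ and $m=K(n+p)$. In both cases (G1) implies $\|a\|\le A$. Each union bound therefore adds at most $n^{-d}/4$.

It remains to bound $x_i^\top b_k$. For $i\le k$, (G2) does so directly. For $i>k$, the gradient $g_k(b_k^{(-i)})=\dot\ell(y_i,x_i^\top b_k^{(-i)})x_i$ has norm at most $M\psi(t)$. By \eqref{eq:sc}, $|x_i^\top b_k|\le t+M^2\psi(t)/\mu=P_0$.
\end{proof}

\subsection{One Taylor bound and two consequences}\label{app:taylor}

Fix $\cD\in\cG_n$ and a round $1\le k\le K$. Abbreviate $g=g_k$, $H=H_k$ and $b=b_k$, and define
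\[
\nn{v}^2=\nn{v}_k^2=\frac{MS\,\|X_kv\|_4^2+\lambda C_{rr}\|v\|_4^2}{\mu\Lambda}.
\]
Then $\nn{\cdot}$ is a seminorm, being the Euclidean combination of two seminorms. Since $\|\cdot\|_4\le\|\cdot\|$ and $\|X_k\|\le M$, the definition of $\Lambda$ gives $\nn{v}\le\|v\|$.

\begin{lemma}[Taylor remainder]\label{lem:taylor}
Let $E(u,v)=g(v)-g(u)-H(u)(v-u)$. If $\nn{u-b}\le\rho_0$ and $\nn{v-b}\le\rho_0$, then
\[
\|E(u,v)\|\le\mu\Lambda\,\nn{v-u}^2.
\]
\end{lemma}

\begin{proof}
We have $\|X_k(u-b)\|_\infty^2\le\|X_k(u-b)\|_4^2\le\mu\Lambda\rho_0^2/(MS)\le1$, and likewise for $v$. By Lemma~\ref{lem:data}, all retained predictors on the segment $[u,v]$ lie in $[-P_0-1,P_0+1]$. On that interval $|\dddot\ell(y_i,\cdot)|\le\psi(P_0+1)\le2S$, because $P_0\to\infty$. Apply the scalar Taylor formula to each $\dot\ell(y_i,\cdot)$ and each $r_j'$. This gives $E(u,v)=X_k^\top\theta+\lambda\theta'$, where
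\[
|\theta_i|\le S\,\{x_i^\top(v-u)\}^2,\qquad |\theta'_j|\le C_{rr}(v_j-u_j)^2.
\]
Hence $\|E(u,v)\|\le MS\|X_k(v-u)\|_4^2+\lambda C_{rr}\|v-u\|_4^2$.
\end{proof}

\begin{lemma}[Deletion shift]\label{lem:shift}
$\nn{b_{k-1}-b}\le\rho_0/\sqrt2+c_n/2$.
\end{lemma}

\begin{proof}
Optimality of $b_{k-1}$ gives $g(b_{k-1})=\alpha x_k$ with $\alpha=-\dot\ell(y_k,x_k^\top b_{k-1})$, and $|\alpha|\le S$ by Lemma~\ref{lem:data}. Put $w=\alpha w_k$, so that $H(b)w=g(b_{k-1})$ and $\|w\|\le SM/\mu$. By (G3) and the inequality $\|z\|_4^2\le\|z\|_\infty\|z\|$,
\[
\nn{w}^2\le\frac{M^2S+\lambda C_{rr}}{\mu\Lambda}\cdot Sh\cdot\frac{SM}{\mu}=\frac{c_n}{2\Lambda}=\frac{\rho_0^2}{2}.
\]
Since $g(b)=0$, we have $g(b+w)-g(b_{k-1})=E(b,b+w)$. Now \eqref{eq:sc} and Lemma~\ref{lem:taylor} give $\|b+w-b_{k-1}\|\le\Lambda\nn{w}^2\le c_n/2$. The triangle inequality finishes the proof.
\end{proof}

\begin{lemma}[One Newton--CG update]\label{lem:step}
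If $\max\{\tau,\nn{u-b}\}\le a\le\rho_0$, then $\|g(u^+)\|\le\mu\max\{\tau,2\Lambda a^2\}$.
\end{lemma}

\begin{proof}
Let $\eta=g(u)-H(u)\Delta$, so that $\|\eta\|\le\mu\tau/8$ by \eqref{eq:cg}. The definition of $E$ gives the two identities
\[
H(u)(u^+-b)=\eta+E(u,b),\qquad g(u^+)=\eta+E(u,u^+).
\]
By \eqref{eq:rho0}, $\Lambda\rho_0\le1/8$. The first identity and Lemma~\ref{lem:taylor} therefore give $\|u^+-b\|\le\tau/8+\Lambda a^2\le a/4$. So Lemma~\ref{lem:taylor} applies to the pair $(u,u^+)$, and $\nn{u^+-u}\le5a/4$. The second identity now gives
\[
\|g(u^+)\|/\mu\le\tfrac18\tau+\tfrac{25}{32}\cdot2\Lambda a^2\le\max\{\tau,2\Lambda a^2\}.\qedhere
\]
\end{proof}

\subsection{Proof of the step count}\label{app:count}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
\textbf{Noise.} Gaussian fourth moments give $\EE\|X_kZ\|_4^4\le3nM^4\sigma^4$ and $\EE\|Z\|_4^4=3p\sigma^4\le3n\sigma^4$. By Jensen's inequality, $\EE\nn{Z}_k\le(3n)^{1/4}\sigma$. The seminorm is $1$-Lipschitz, so \eqref{eq:conc} shows that, with probability at least $1-Te^{-\sqrt n/2}$,
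\[
\nn{Z_{k-1}}_k\le3\sigma n^{1/4}\qquad\text{for all }1\le k\le T.
\]
For perfect unlearning we work on this event, where the bound is $O(n^{-1/4})$. Partial unlearning does not need it.

\smallskip\noindent\textbf{Starting point.} Round $k$ starts at a point $u_0$ with
\[
u_0-b_k=(b_{k-1}-b_k)+(\tb_{k-1}-b_{k-1})+Z_{k-1},
\]
where the last term is absent in partial unlearning. Lemma~\ref{lem:shift}, \eqref{eq:center} and \eqref{eq:rho0} give
\[
\nn{u_0-b_k}\le\rho_0/\sqrt2+c_n/2+O(n^{-1/4})\le\rho_0.
\]
Also $\tau\le\rho_0$ by \eqref{eq:rho0}.

\smallskip\noindent\textbf{Iteration.} Let $u_1,u_2,\dots$ be the Newton--CG iterates. The sequence $\rho_j$ decreases because $2\Lambda\rho_0<1$. Suppose that $\max\{\tau,\nn{u_{j-1}-b_k}\}\le\rho_{j-1}$, as we just showed for $j=1$. If $u_j$ fails the gate, Lemma~\ref{lem:step} forces
\[
\tau<\|g_k(u_j)\|/\mu\le\rho_j.
\]
By \eqref{eq:sc}, the supposition then holds with $j+1$ in place of $j$. Thus $J$ consecutive failures would give $\tau<\rho_J$, contrary to the hypothesis.
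\end{proof}

\section{Certification and proofs of the main theorems}\label{app:cert}

The next lemma is the usual Gaussian composition bound; compare \citet{bun2016}.

\begin{lemma}[Gaussian comparison]\label{lem:gauss}
Let $P$ and $Q$ be the laws of the sequences $Y_k=f_k(Y_{<k})+Z_k$ and $Y'_k=f'_k(Y'_{<k})+Z_k$, $1\le k\le m$. Suppose that $f_k,f'_k$ are measurable and $\|f_k-f'_k\|\le\tau$ everywhere. If $\sigma\ge2\tau\sqrt{2m\log(1/\delta)}/\epsilon$, then $P$ and $Q$ are $(\epsilon,\delta)$-indistinguishable.
\end{lemma}

\begin{proof}
Put $v=m\tau^2/\sigma^2$, so that $v\le\epsilon^2/(8\log(1/\delta))\le\epsilon$. With $e_k=(f_k-f'_k)(Y_{<k})$, factoring the densities gives
\[
\log\frac{dP}{dQ}(Y)=\sum_{k\le m}\frac{\|Z_k+e_k\|^2-\|Z_k\|^2}{2\sigma^2}\le N+\frac\epsilon2,
\qquad N=\sum_{k\le m}\frac{e_k^\top Z_k}{\sigma^2}.
\]
Each $e_k$ is determined before $Z_k$ is drawn, so successive conditioning gives $\EE e^{aN}\le e^{a^2v/2}$ for all $a$. By Chernoff's bound, $P\{dP/dQ>e^\epsilon\}\le\PP(N>\epsilon/2)\le e^{-\epsilon^2/(8v)}\le\delta$. Hence $P(A)\le e^\epsilon Q(A)+\delta$. The hypotheses are symmetric in $P$ and $Q$, which gives the other inequality.
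\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:partial} and~\ref{thm:perfect}]
\textbf{Tracking and stopping.} By \eqref{eq:tol} and \eqref{eq:rho}, every row of Table~\ref{tab:main} has $\rho_J\le\tau=\tO(n^{-1/2})$. The two perfect rows have $\sigma=\tO(1/n)$ and $\sigma=O(\sqrt T/n)$, and both are $O(n^{-1/2})$. So Proposition~\ref{prop:count} applies.

\smallskip\noindent\textbf{Certification.} Given $\cD$, the center $\tb_k$ is a measurable function $f_k$ of the earlier releases, and it satisfies \eqref{eq:center} at every history. For the pathwise rows, apply Lemma~\ref{lem:gauss} with $m=T$ and $f'_k\equiv b_k$. For the pointwise rows, apply it with $m=1$ conditionally on $Y_{<k}$, and average both inequalities over $Y_{<k}$.

\smallskip\noindent\textbf{Population-risk degradation.} Every row has $\tau\le\sigma=\tO(n^{-1/2})$. Lemma~\ref{lem:risk} below gives $\PRD=\tO(\sigma/\sqrt n)$, which is the last column of the table. The failure probabilities sum to at most $T(e^{-\sqrt n/2}+e^{-p/2}+e^{-(\log n)^2/2})\le\pi_n$.
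\end{proof}

\section{Population-risk degradation}\label{app:risk}

\begin{lemma}[Risk along the path]\label{lem:risk}
If $\cD\in\cG_n$ and $\tau\le\sigma\le1$, then $\PRD=\tO(\sigma/\sqrt n+\sigma^2)$ with probability at least $1-T(e^{-p/2}+e^{-(\log n)^2/2})$.
\end{lemma}

\begin{proof}
Here $\EE$ averages over the test pair $(x,y)$ only. The vector $m_k=\EE[\dot\ell(y,x^\top b_k)x]$ depends only on $\cD$. By \eqref{eq:conc}, with the stated probability,
\[
\|Z_k\|\le2\sigma\sqrt p\quad\text{and}\quad m_k^\top Z_k\le\sigma\|m_k\|\log n\qquad\text{for all }k\le T.
\]
On this event, \eqref{eq:center} shows that $v=Y_k-b_k$ satisfies $\|v\|\le3\sigma\sqrt p$ and $m_k^\top v\le\sigma\|m_k\|(1+\log n)$.

Taylor's formula gives $\ddot\ell(y,z)=\dot\ell(y,z+1)-\dot\ell(y,z)-\frac12\dddot\ell(y,z')$ for some $z'\in[z,z+1]$. So $\ddot\ell$ obeys the growth bound in A3 with another constant $C'$. With $W=1+|y|^s+|x^\top b_k|^s+|x^\top Y_k|^s$, it follows that
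\[
R(Y_k)-R(b_k)\le m_k^\top v+C'\,\EE[W(x^\top v)^2].
\]
Both $\|b_k\|$ and $\|Y_k\|$ are $\tO(\sqrt p)$, so A1 and A2 give $\EE W^2=\tO(1)$. Since $|\dot\ell(y,x^\top b_k)|\le CW$, the Cauchy--Schwarz inequality yields $\|m_k\|=\tO(p^{-1/2})$. It also yields $\EE[W(x^\top v)^2]=\tO(\|v\|^2/p)=\tO(\sigma^2)$.
\end{proof}

\section{Finite recovery}\label{app:recovery}

Recovery starts from the last Newton--CG iterate, or from $0$ if that has a smaller objective. While the gate fails, it replaces $u$ by $u-a\,g_k(u)$, where $a$ is the largest of $1,\frac12,\frac14,\dots$ that lowers $F_k$ by at least $a\|g_k(u)\|^2/2$.

\begin{lemma}[Termination]
For every dataset and starting point, recovery stops after finitely many steps. The center $\tb_k$ is a measurable function of the point at which round $k$ starts.
\end{lemma}

\begin{proof}
The iterates stay in the compact set $\{F_k\le F_k(0)\}$. All trial segments therefore lie in one ball, on which $H_k\preceq LI$ for some finite $L\ge1$. By Taylor's formula every $a\le1/L$ achieves the required decrease, so the chosen step is at least $1/(2L)$. Each step thus lowers the nonnegative function $F_k$ by at least $\mu^2\tau^2/(4L)$, and there can be only finitely many. The possible finite sequences of branch decisions in a round split the starting points into countably many measurable sets. On each of them the center is a finite composition of measurable maps.
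\end{proof}

\end{document}
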